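# Splitting networks for generalized monotone inclusions that are optimal in every oracle at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider inclusions built from $k$ operators on a Hilbert space by linear relations with scalar coefficients, such as $0\in A_1(z)+\dots+A_k(z)$. Each operator satisfies finitely many two-point quadratic inequalities and is accessed through its values or through one resolvent. Neither the operators nor their sum need be monotone. For every such class that admits a dimension-free linear rate, we determine how many calls to each operator a deterministic method needs per digit of accuracy. The answer is an explicit expression in hyperbolic geometry, and it is sharp up to a factor depending only on $k$ and the number of inequalities.

A single method attains all $k$ bounds simultaneously. Hence, up to that factor, there is no trade-off between the oracles, and affine problems are the hardest. The method is a fixed multilayer network whose residual flow is predefined-time stable.

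## 1. Introduction

Let $\mathscr H$ be a real Hilbert space and let $A_1,\dots,A_k$ be set-valued operators on it. The model problem of this paper is to find $z$ such that
$$0\in A_1(z)+\dots+A_k(z).\tag{1}$$
More generally, given a $k$-dimensional subspace $V\subset(\mathbb R^2)^k$, we seek
$$w=(x_i,u_i)_{i=1}^k\in V\otimes\mathscr H\quad\text{with}\quad u_i\in A_i(x_i)\ \text{ for all } i.\tag{2}$$
Problem (1) is the case $V=\{x_1=\dots=x_k,\ \sum u_i=0\}$. Parallel sums, compositions and feedback loops also have the form (2).

Tran [1] constructs a predefined-time stable network for $0\in F(z)+G(z)$ from the forward–backward map $B=J_{\gamma F}(\mathrm{Id}-\gamma G)$. A generalized monotonicity assumption makes $B$ a contraction, and weakening that assumption is proposed there as future work. The settling time can be prescribed because the gain rescales time, so the computational work lies in $B$. This raises two questions. Under which hypotheses does such a map exist? How many evaluations of each operator must it contain?

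Sufficient conditions for splitting without monotonicity are given in [2, 3, 4, 5]. Optimal rates are known for particular classes, such as contractions [6] and linear problems with a prescribed spectrum [7]. Counting the oracles separately is the subject of *sliding* methods. These were developed for convex and monotone problems by Lan [8] and Lan and Ouyang [9]; see [10] for a recent recursive method without logarithmic losses. We know of no earlier result giving the optimal counts for arbitrary quadratic hypotheses and interconnections.

Our contributions, for operators described by finitely many quadratic inequalities, are as follows.

1. We show that the optimal number of calls to $A_i$ per digit has the order $e^{\Lambda}\coth\ell$. Here $\ell$ is the hyperbolic distance between the slopes allowed for $A_i$ and those imposed by the other operators. The length $\Lambda$ measures how far the available oracle is from the best one. The lower bound needs only affine problems.
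2. We prove that the $k$ separate optima are attained by one method. Thus sliding is possible in every class that can be solved at a linear rate, and a finite-dimensional test identifies those classes.
3. We realize this method as a predefined-time stable network.

The precise statement is Theorem 4.6. Its upper and lower bounds differ by a factor exponential in $k$ and in the number of inequalities, but independent of all moduli and stepsizes. The lower bounds concern deterministic methods and use $\mathscr H=\ell^2$. Gradient structure is not a two-point condition and is not covered.

Several tools are borrowed. Slopes are the scaled relative graphs of Ryu, Hannah and Yin [11], whose hyperbolic geometry appears in [12, 13]. Lemma 2.3 is a lossless S-procedure in the manner of [14]. The potential in Lemma 3.1 comes from anchored methods [15, 16]; see also [17]. The resisting oracle goes back to [18]. Proposition 4.1 is modelled on Bernstein's argument that fast approximation in each variable separately gives joint analyticity.

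Section 2 fixes the setting, and Section 3 builds the network. Section 4 proves the lower bounds and the main theorem. Section 5 contains applications.

## 2. Preliminaries

The letters $C,c$ denote positive absolute constants that may change from line to line. We write $\mathrm i$ for the imaginary unit and $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$.

### 2.1. Notions on operators

The *slope* of a nonzero pair $w=(x,u)\in\mathscr H^2$ is
$$s=\frac{\langle x,u\rangle\pm\mathrm i\sqrt{\|x\|^2\|u\|^2-\langle x,u\rangle^2}}{\|x\|^2},$$
with $s=\infty$ if $x=0$. Sets of slopes are symmetric about the real axis. For such a set $\Sigma$, the notation $w\in\Sigma$ means that $w=0$ or that its slope lies in $\Sigma$. Distances and convexity refer to the upper half-plane with metric $|ds|/\operatorname{Im}s$, together with its ideal boundary.

The slope determines the Gram matrix of $(x,u)$ up to a positive factor. This is the Klein model: convex sets of slopes correspond to convex cones of positive semidefinite $2\times2$ matrices. A real linear change of the coordinates $(x,u)$ acts on slopes by a real Möbius map, and so by an isometry.

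For an indefinite form $Q(x,u)=q_0\|x\|^2+2q_1\langle x,u\rangle+q_2\|u\|^2$, the slopes with $Q<0$ fill a symmetric open disc of the Riemann sphere. Its upper half is a hyperbolic half-plane.

**Definition 2.1.** A *region* is a set $K=\{Q^1\ge0,\dots,Q^m\ge0\}$ defined by $m\geq1$ indefinite forms and not contained in $\hat{\mathbb R}$. Let $a\in\hat{\mathbb R}\setminus K$. An operator is of *type* $(K,a)$ if

- all differences of points of its graph lie in $K$;
- for every $y\in\mathscr H$, its graph contains a point $(x,u)$ with $u-ax=y$ (with $x=y$ if $a=\infty$).

This point is unique and depends Lipschitz continuously on $y$. An *oracle call* returns it.

Thus $a=\infty$ gives forward evaluation and $a=-1/\gamma$ gives the resolvent $J_{\gamma A}$. Regions express Lipschitz continuity, $\eta$-monotonicity, cocoercivity, cohypomonotonicity and their combinations.

Let $\Omega$ be the component of the complement of $K$ that contains $a$. Two symmetric discs meet only if their real traces meet. So $I=\Omega\cap\hat{\mathbb R}$ is an arc or the whole circle. The complement $\hat K$ of $\Omega$ is the region obtained by discarding the inequalities whose discs lie outside $\Omega$.

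The set $\hat K$ is a convex polygon, possibly degenerate. Its outward normal rays foliate the upper half of $\Omega$, and each $q\in I$ is the end of exactly one ray. Write $\pi(s)\in\partial\Omega\subset K$ for the foot of the ray through $s$. As $q$ moves in $I$, the foot $\pi(q)$ runs along the boundary and pauses at vertices. A segment is regarded as having two sides.

**Definition 2.2.** For $s\in\Omega$, let $\ell(s)$ be the distance from $s$ to $\hat K$, which is infinite for real $s$. Let $\Lambda(s)$ be the length covered by $\pi(q)$ as $q$ moves in $I$ from $a$ to the end of the ray through $s$. If $I=\hat{\mathbb R}$, take the smaller of the two lengths. Put
$$\mathcal N(s)=e^{\Lambda(s)}\coth\ell(s)\ \text{ on }\Omega,\qquad \mathcal N=+\infty\ \text{ on }\hat K.$$

The function $\mathcal N$ is continuous on $\Omega$ and does not depend on the coordinates. The *frame* of a ray is the coordinate system, of determinant one, in which the ray is $\mathrm i[1,\infty]$. In it $\hat K\subset\{|s|\le1\}$, so every operator of type $(K,a)$ becomes nonexpansive.

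### 2.2. Problem classes and their cost

A *class* consists of $V$ and of types $(K_i,a_i)$, where $K_i$ is defined by $m_i$ inequalities. Its instances are the problems (2), in any Hilbert space, with $A_i$ of type $(K_i,a_i)$.

A *method* is a deterministic adaptive procedure that receives $w^0$ and $\varepsilon\in(0,1)$, calls the oracles, and returns $w$ with $\|w-w^*\|\le\varepsilon\|w^0-w^*\|$. Here $w^*$ is the solution. The method has *cost* $(n_1,\dots,n_k)\in(0,\infty)^k$ if it calls $A_i$ at most
$$n_i\ln(1/\varepsilon)+O(1)$$
times, uniformly over $\mathscr H$, the instance and $w^0$. All methods below are assumed to have some finite cost. A class is *tractable* if every instance has a unique solution and a method exists.

Sets of slopes $\Sigma_1,\dots,\Sigma_k$ are *nonsingular* if, for every $d$, the only $w\in V\otimes\mathbb R^d$ with $w_i\in\Sigma_i$ for all $i$ is zero.

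**Lemma 2.3.** *Let $\Sigma_1,\dots,\Sigma_k$ be nonempty, compact, convex and nonsingular. Then there are indefinite forms $Q_i$, positive on $\Sigma_i$, such that*
$$\sum_iQ_i(w_i)<0\qquad\text{for }w\in V\setminus\{0\}.\tag{3}$$

*Proof.* Consider the tuples of Gram matrices of $(w_1,\dots,w_k)$, where $w$ is a unit vector of some $V\otimes\mathbb R^d$. They are the diagonal blocks of the trace-one positive semidefinite matrices with range in $V$, so they form a compact convex set. This set misses the product of the closed cones corresponding to the $\Sigma_i$.

Separation gives forms satisfying (3) with $Q_i\ge0$ on $\Sigma_i$. Adding a small multiple of the identity makes $Q_i$ positive there. Each $Q_i$ then has a positive eigenvalue, while $\bigoplus Q_i$ has at least $k$ negative ones by (3). So each $Q_i$ is indefinite. ∎

A *certificate* is a tuple of indefinite forms satisfying (3), with $Q_i$ positive on $\hat K_i$. Its $i$-th *value* is $\mathcal N_i(s_i)$, where $s_i$ is the point of $\{Q_i\le0\}$ nearest to $\hat K_i$.

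## 3. Predefined-time stability analysis

In this section we turn a certificate into a network. A *scheme* is a fixed finite sequence of oracle calls and linear combinations with fixed scalar coefficients. A *solver* for a map $T$ is a scheme that receives a point $x$ and an arbitrary guess $\tilde u$, and returns a pair $(x',Tx')$ with
$$\|x'-x\|\le\tfrac16\|\tilde u-Tx\|.$$
The output lies exactly on the graph, although the guess need not. This allows solvers to be nested without logarithmic losses.

**Lemma 3.1.** *Let $T:\mathscr H\to\mathscr H$ be nonexpansive and have a solver. Let $(X,U)=(\alpha x+\beta u,\alpha'x+\beta'u)$ be a change of coordinates with determinant one and $|\beta|<|\alpha|$. Then the graph of $T$ becomes the graph of an everywhere defined map $T'$. This map has a solver that calls the solver of $T$ at most $C(1+\alpha^2)$ times.*

*Proof.* Fix $X$, and put $\varrho=-\beta/\alpha$ and $S=\varrho T+X/\alpha$. The unique fixed point $x^*$ of the contraction $S$ defines $T'X$.

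Given a guess $\tilde U$, put $\delta=\|\tilde U-T'X\|$, and let $(x_0,u_0)$ be the old coordinates of $(X,\tilde U)$. Then
$$\|x_0-x^*\|=|\beta|\delta,\qquad\|u_0-Tx^*\|=|\alpha|\delta .$$
We must find a graph point $(x,Tx)$ with $|\alpha|\,\|x-Sx\|\le\delta/6$.

Suppose $|\varrho|\le\frac12$. Let $(x_{j+1},u_{j+1})$ be the output of the solver at $\varrho u_j+X/\alpha$ with guess $u_j$. With $e_j=\|u_j-Tx^*\|$ we have
$$e_{j+1}\le\|x_{j+1}-x^*\|\le\tfrac12e_j+\tfrac16\cdot\tfrac32e_j=\tfrac34e_j.$$
So $\|x_j-Sx_j\|\le\frac32(\frac34)^j|\alpha|\delta$, which suffices.

Suppose $|\varrho|>\frac12$. Two successive calls at the same point, the second using the first output as its guess, give a solver for $S$. Put $v(x)=\frac12(x-Sx)$. This map is nonexpansive, and the pairs $(x-v(x),v(x))$ form a monotone set.

Start from $y_0=x_0$ and $W_0=0$. At step $j\geq0$, call the solver for $S$ at $\hat x=(x_0+jy_j)/(j+1)$ with guess $\hat x-2W_j/(j+1)$. Denote the returned point by $x_{j+1}$, and set
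$$y_{j+1}=x_{j+1}-v(x_{j+1}),\qquad W_{j+1}=(j+1)v(x_{j+1}),\qquad E=(j+1)(x_{j+1}-\hat x).$$
The solver inequality gives $\|E\|\le\frac13(\|W_{j+1}-W_j\|+\|E\|)$. Therefore $\|E\|\le\frac12\|W_{j+1}-W_j\|$.

Since $(j+1)y_{j+1}+W_{j+1}=x_0+jy_j+E$, monotonicity yields
$$\begin{aligned}0&\le\langle jW_{j+1}-(j+1)W_j,\;y_{j+1}-y_j\rangle\\&=\langle W_{j+1},x_0-y_{j+1}\rangle-\langle W_j,x_0-y_j\rangle+\langle W_{j+1}-W_j,E-W_{j+1}\rangle .\end{aligned}$$
The last term is at most $\frac12\|W_j\|^2-\frac12\|W_{j+1}\|^2$. Summing, and using $\langle W_j,y_j-x^*\rangle\geq0$, we get
$$\tfrac12\|W_j\|^2\le\langle W_j,x_0-y_j\rangle\le\langle W_j,x_0-x^*\rangle .$$
Hence $\|x_j-Sx_j\|\le4|\beta|\delta/j$, and $j=\lceil24\alpha^2\rceil$ suffices. ∎

**Lemma 3.2.** *Let $A$ be of type $(K,a)$, where $K$ is defined by $m$ inequalities, and let $q\in I$. In the frame of the ray ending at $q$, the operator $A$ is an everywhere defined nonexpansive map. It has a solver using at most $C^me^{\Lambda(q)}$ oracle calls.*

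*Proof.* For $q=a$, one oracle call is a solver. Move from $a$ to $q$ along the arc defining $\Lambda(q)$. The foot meets $O(m)$ sides and vertices.

Moving a length $t$ along a side changes the frame by a matrix with $\alpha=\cosh(t/2)$ and $|\beta|=\sinh(t/2)$. By Lemma 3.1, this multiplies the number of calls by at most $Ce^t$. Turning at a vertex is a product of at most eight rotations with $|\beta/\alpha|\le\tan(\pi/8)$, and costs a factor $C$. ∎

The next lemma lets different operators be called at different frequencies. Let $T_1,\dots,T_k$ be nonexpansive maps with solvers, let $M$ be a real $k\times k$ matrix with $\|M\|\le1$, and let $y\in\mathscr H^k$ be given as an additional input. Then
$$S(x,u)=\big(Mu+y,\ (T_ix_i)_i\big)$$
is nonexpansive on $\mathscr H^k\times\mathscr H^k$. For $\mathbf t\in[0,\infty)^k$, transform each graph point $(\xi,\sigma)$ of $S$ by applying
$$(\xi,\sigma)\mapsto\big(\xi\cosh\tfrac{t_i}2-\sigma\sinh\tfrac{t_i}2,\ \ \sigma\cosh\tfrac{t_i}2-\xi\sinh\tfrac{t_i}2\big)$$
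to both components with index $i$. This preserves $\|\xi\|^2-\|\sigma\|^2$, so the result is the graph of a nonexpansive map $S_{\mathbf t}$.

**Lemma 3.3.** *The map $S_{\mathbf t}$ is everywhere defined. It has a solver that calls the solver of $T_i$ at most $C^ke^{t_i}$ times, for every $i$.*

*Proof.* We use induction on $k$, the case $k=0$ being empty. Assume that $t_1$ is the smallest entry.

Suppose first that $t_1=0$, so that $x_1$ and $u_1$ are part of the input. With $u_1$ fixed, the components with indices $i\ge2$ form a system of the same kind, in which $y_i$ is replaced by $y_i+M_{i1}u_1$. Run its solver and the solver of $T_1$ once each, on the corresponding parts of the input and the guess. Then compute the remaining output $(Mu+y)_1$ from the returned points. This gives an exact graph point. Adding the squares of the two solver inequalities gives the required one.

In general, apply Lemma 3.1 to pass from $S_{\mathbf t-t_1(1,\dots,1)}$ to $S_{\mathbf t}$. This costs a factor $Ce^{t_1}$. ∎

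**Theorem 3.4.** *Suppose a class has a certificate with values $\nu_1,\dots,\nu_k$. Then every instance has a unique solution $w^*$. There are an invertible $2k\times2k$ matrix $P$ and a scheme $B$, both independent of the instance, such that $B$ calls $A_i$ at most $C^{k+m_i}\nu_i$ times and*
$$\|B(z)-z^*\|\le\tfrac16\|z-z^*\|\qquad\text{for all }z\in\mathscr H^{2k},\quad\text{where }z^*=Pw^*.\tag{4}$$

*Moreover, let $\Phi=\mathrm{Id}-B$, let $T_p,b_1,b_2>0$ and $b_3\ge0$, and let $0<p_1<1<p_2$ and $0\le p_3<1$. Put $\kappa=\frac2{b_1(1-p_1)}+\frac2{b_2(p_2-1)}$. Then the system*
$$\dot z=-\frac{\kappa}{T_p}\Big(b_1\|\Phi(z)\|^{p_1-1}+b_2\|\Phi(z)\|^{p_2-1}+b_3\|\Phi(z)\|^{-p_3}\Big)\Phi(z),\tag{5}$$
*with right-hand side zero where $\Phi=0$, has a unique forward solution from every initial point. The equilibrium $z^*$ is Lyapunov stable and is reached by time $T_p$.*

*Proof.* Let $s_i$ be the point defining $\nu_i$, and put $\ell_i=\ell(s_i)$. In the frame of the ray through $s_i$ we have $\{Q_i\le0\}=\{|s|\ge e^{\ell_i}\}$. After multiplying both coordinates by a constant,
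$$Q_i=e^{\ell_i}\|x_i\|^2-e^{-\ell_i}\|u_i\|^2 .$$
By Lemma 3.2, $A_i$ is now a nonexpansive map $T_i$ whose solver makes at most $C^{m_i}e^{\Lambda(s_i)}$ calls.

Put $E=\operatorname{diag}(e^{-\ell_i/2})$. By (3) and $\dim V=k$, we have $V=\{x=EMEu\}$ for a matrix $M$ with $\|M\|\le1$. Apply Lemma 3.3 with $y=0$ and $\tanh(t_i/2)=e^{-\ell_i/2}$. Then $e^{t_i}=\coth(\ell_i/4)\le4\coth\ell_i$.

The input of $S_{\mathbf t}$ vanishes exactly when $x=EMu$ and $u=ETx$. This is equivalent to $(x,Tx)$ solving (2). So the solution exists and is unique. The components of $z^*:=S_{\mathbf t}(0)$ are fixed nonzero multiples of $x_i^*$ and $T_ix_i^*$, which defines $P$.

Let $B(z)$ be the second output of the solver for $S_{\mathbf t}$ at the point $0$ with guess $z$. Since $S_{\mathbf t}$ is nonexpansive, (4) holds, and the number of calls is as stated.

The scheme $B$ is Lipschitz, so the field in (5) is locally Lipschitz away from $z^*$. Put $r=\frac56\|z-z^*\|$. By (4),
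$$\|\Phi(z)\|\ge r,\qquad\langle z-z^*,\Phi(z)\rangle\ge\tfrac57\|z-z^*\|\,\|\Phi(z)\|.$$
Therefore $\dot r\le-\frac{\kappa}{2T_p}(b_1r^{p_1}+b_2r^{p_2})$ while $r>0$. This gives stability, global existence and forward uniqueness. As in Polyakov's criterion [19], the settling time is at most
$$\frac{2T_p}\kappa\left(\int_0^1\frac{dr}{b_1r^{p_1}}+\int_1^\infty\frac{dr}{b_2r^{p_2}}\right)=T_p.\qquad∎$$

The gain in (5) is that of [1]. The iteration $z_{n+1}=B(z_n)$ is the unit-step Euler scheme for $\dot z=-\Phi(z)$. By (4), it is a method with $n_i\le C^{k+m_i}\nu_i$.

## 4. The cost of discrete-time methods

We now show that some certificate is nearly optimal in all its values at once, and that no method does better. Choose coordinates in which every $a_i=\infty$. This does not affect costs. Complex Hilbert spaces are regarded as real ones, $\mathbb D$ is the unit disc, and $\mathbb T$ is its boundary.

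### 4.1. Separate methods give a joint obstruction

A *model* for $K$ is a pair $(\theta,M)$ with the following properties:

- $\theta$ is an inner function on $\mathbb D$, possibly constant;
- $M$ is a square matrix of meromorphic functions, and $\theta M$ is bounded and analytic;
- $(\xi,M(\zeta)\xi)\in K$ for all vectors $\xi$ and almost every $\zeta\in\mathbb T$.

For $t\ge0$, let $K[t]$ be the set of slopes of the pairs $(\xi,M(\zeta)\xi)$, over all models, all $\xi\ne0$ and all $\zeta\in\mathbb D$ with $|\theta(\zeta)|\ge e^{-t}$.

Models can be composed with automorphisms of $\mathbb D$. They can be conjugated, by passing to $M^\#(\zeta)=\overline{M(\bar\zeta)}$. Their direct sums are models, with the product of the inner functions.

We have $\hat K\subset K[0]$. Points of $K$ are given by constant scalar models. A point of $\hat K\setminus K$ lies in the disc whose real trace is a component of $\hat{\mathbb R}\setminus K$ other than $I$. That disc is bounded, and its boundary lies in $K$ by convexity. An affine map of $\mathbb D$ onto it is a model with $\theta=1$.

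**Proposition 4.1.** *Suppose that all affine instances of a class have unique solutions. Suppose that for each $i$ some method, which may depend on $i$, solves them with $i$-th cost $n_i$. If $t_i\geq0$ and $6\sum_in_it_i<1$, then the sets $\operatorname{conv}K_i[t_i]$ are nonsingular.*

*Proof.* Assume that $0\ne(x_i,u_i)_i\in V\otimes\mathbb R^d$ and $(x_i,u_i)\in\operatorname{conv}K_i[t_i]$ for all $i$.

*Step 1: an affine instance.* By Carathéodory's theorem, the Gram matrix of $(x_i,u_i)$ is a sum of at most three Gram matrices with slopes in $K_i[t_i]$. Move the corresponding points $\zeta$ to $0$, and take the direct sum of these models and their conjugates. If $(x_i,u_i)=0$, use a constant model.

This gives a model $(\theta_i,M_i)$ with $|\theta_i(0)|\ge e^{-6t_i}$. It has a pair $(\xi,M_i(0)\xi)$ whose complex Gram matrix equals that of $(x_i,u_i)$, because the conjugates cancel the imaginary part. After taking copies and conjugating by unitaries, all the $M_i$ act on one space $\mathbb C^n\supset\mathbb R^d$ and satisfy $M_i(0)x_i=u_i$.

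Define
$$R(\zeta):V\otimes\mathbb C^n\to(\mathbb C^n)^k,\qquad (x_i,u_i)_i\mapsto\big(u_i-M_i(\zeta_i)x_i\big)_i .$$
The two spaces have equal dimension, and $R(0)$ has a kernel. Choose $f=(f_i)$ outside its range.

On $\mathcal L=L^2(\mathbb T^k;\mathbb C^n)$, let $A_ix=M_i(\zeta_i)x+f_i$. Extend $A_i$ to $\mathcal L\oplus\ell^2(\mathbb C)$ by letting it act on the second summand as a scalar from $K_i$. This is an affine instance of the class. The $\mathcal L$-part $w^*$ of its solution satisfies $Rw^*=f$.

*Step 2: approximation in one variable.* Let $E^i_j$ be the closed subspace of those $h\in\mathcal L$ for which $\theta_i(\zeta_i)^jh$ has no negative Fourier coefficients in $\zeta_i$. These spaces increase with $j\geq0$. The operator $A_i$ maps $E^i_j$ into $E^i_{j+1}$, and every other $A_l$ maps $E^i_j$ into itself.

Run the $i$-th method on $\mathscr H=\ell^2$ with $w^0=0$ and $\varepsilon=e^{-r}$. During the run, build a real-linear isometry $U$ from a growing finite-dimensional subspace of $\mathscr H$ into $\mathcal L\oplus\ell^2(\mathbb C)$, as follows.

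- If a query or a final output has a component orthogonal to the current domain, send that component to an unused orthogonal direction of $\ell^2(\mathbb C)$.
- To answer a query $y$ to oracle $l$, extend $U$ so that its range contains $A_lUy$, and return $U^{-1}A_lUy$.

At every stage $U$ extends to a surjective isometry. So the run is a run on an instance $(U^{-1}A_lU)_l$, and it stops after at most $j_i=n_ir+O(1)$ calls to oracle $i$. The image of its output under $U$ has components in $E^i_{j_i}\oplus\ell^2(\mathbb C)$. Hence the components of $w^*$ are within $O(e^{-r})$ of $E^i_{j_i}$.

*Step 3: approximation in all variables.* The projections onto $E^1_{j_1},\dots,E^k_{j_k}$ act in different variables, so they commute. Applying all of them to $w^*$ gives $w\in V\otimes\mathcal L$ with components in $\bigcap_iE^i_{j_i}$ and $\|w-w^*\|=O(e^{-r})$.

The function $\prod_i\theta_i^{j_i+1}\cdot(Rw-f)$ belongs to the Hardy space of the polydisc and has norm $O(e^{-r})$. Evaluating it at the origin gives
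$$e^{-6\sum_it_i(j_i+1)}\operatorname{dist}\big(f,\operatorname{ran}R(0)\big)=O(e^{-r}).$$
As $r\to\infty$, this contradicts $6\sum n_it_i<1$. ∎

### 4.2. Construction of models

Our aim is to show that $s\in K[C/\mathcal N(s)]$ whenever $\mathcal N(s)$ is large. Write
$$\beta_\zeta(\zeta')=\frac{\zeta'-\zeta}{1-\bar\zeta\zeta'},\qquad\chi(\zeta,\zeta')^2=1-|\beta_\zeta(\zeta')|^2=\frac{(1-|\zeta|^2)(1-|\zeta'|^2)}{|1-\bar\zeta\zeta'|^2}.$$
We have $-\ln|\beta_\zeta(\zeta')|\ge\chi^2/2$. If $\chi^2\le\frac12$, we also have $-\ln|\beta_\zeta(\zeta')|\le\chi^2$.

**Lemma 4.2.** *Let a matrix have nonreal eigenvalues $o,\bar o$, with unit eigenvectors $e_\pm$ satisfying $|\langle e_+,e_-\rangle|=\tanh d$. Then its slopes on the span of $e_\pm$ fill exactly the closed ball of radius $d$ about $o$.*

*Proof.* By a real affine change we may take $o=\mathrm i$. Let $x=\alpha e_++\beta e_-$ and $u=\mathrm i(\alpha e_+-\beta e_-)$, with $|\alpha|^2+|\beta|^2=1$. Put $\omega=2\alpha\bar\beta\langle e_+,e_-\rangle$. The Klein coordinates of the slope are
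$$\frac{(\|x\|^2-\|u\|^2,\ 2\operatorname{Re}\langle x,u\rangle)}{\|x\|^2+\|u\|^2}=(\operatorname{Re}\omega,-\operatorname{Im}\omega).$$
They fill the disc of radius $\tanh d$, which is the ball of hyperbolic radius $d$. ∎

**Lemma 4.3.** *Suppose $\Lambda\not\equiv0$. Let $\phi:\mathbb D\to\Omega$ be a universal covering, let $\theta$ be the Blaschke product vanishing at its poles, and let $g$ be the Green function of $\Omega$ with pole $\infty$. Then $(\theta,\phi)$ is a model with boundary values in $\partial\Omega$, and $|\theta|=e^{-g\circ\phi}$. Moreover,*
$$g(s)\le Ce^{-\Lambda(s)}\qquad\text{if }\Lambda(s)\ge4.$$

*Proof.* The identity $|\theta|=e^{-g\circ\phi}$ is Myrberg's formula [20, Ch. XI]. It shows that $\theta\phi$ is bounded. The boundary values of a covering lie in $\partial\Omega$.

Each normal ray and its mirror image form a crosscut of $\Omega$. Over a piece of a side of length $t$, these crosscuts sweep out a Möbius image of $\{1<|s|<e^t,\ \operatorname{Re}s<0\}$. The extremal distance between the two circular ends is $t/\pi$. By the series rule, two lifted crosscuts separated by boundary length $\tau$ have extremal distance $\lambda\ge\tau/\pi$.

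Let $\zeta,\zeta'$ lie on these crosscuts, and normalize $\zeta=0$. Reflecting the quadrilateral between them in $\mathbb T$ gives a ring of modulus $\lambda/2$ that separates $\{0,\infty\}$ from $\{\zeta',1/\bar\zeta'\}$. By Teichmüller's theorem [21, Ch. 4], such a ring has modulus at most $\frac1{2\pi}\ln\frac{16}{1-|\zeta'|^2}$. Thus $\chi(\zeta,\zeta')^2\le16e^{-\tau}$.

Apply this to a lift of $s$ and to each pole of $\phi$. If $I\ne\hat{\mathbb R}$, there is one pole, and $\tau=\Lambda(s)$. Otherwise $\Omega$ is an annulus, and the values of $\tau$ are $|\Lambda(s)+jp|$ for $j\in\mathbb Z$, where $p\ge2\Lambda(s)$ is the perimeter. Summing over the poles proves the estimate. ∎

These two lemmas give the factors $\coth\ell$ and $e^\Lambda$ separately. To obtain their product, including at vertices, we glue models together.

Suppose that $\theta(\zeta)\theta(\zeta')\ne0$. Let $\xi,\xi'$ be unit eigenvectors of $M(\zeta),M(\zeta')$, with eigenvalues $s,s'$. We then say that the model *links* $(\zeta,s)$ and $(\zeta',s')$ with *strength* $|\langle\xi,\xi'\rangle|\,\chi(\zeta,\zeta')$.

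**Lemma 4.4.** *Let $(\theta,M)$ link $(\zeta,s)$ and $(\zeta',s')$ with strength $\sigma>0$. Let $(\theta,\psi)$ be a scalar model with $\psi(\zeta)=s$, and let $\theta(\zeta'')\ne0$. Then some model $(\theta,M')$ links $(\zeta'',\psi(\zeta''))$ and $(\zeta',s')$ with strength at least $\frac12\sigma\chi(\zeta,\zeta'')$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the line through $(\xi,1)$, and put
$$\Theta=\mathrm{Id}-\Pi+\beta_\zeta\Pi,\qquad M'=\Theta(M\oplus\psi)\Theta^{-1}.$$
The only possible new pole comes from $(\mathrm{Id}-\Pi)(M\oplus\psi)\Pi/\beta_\zeta$. It is removable, because $(\xi,1)$ is an eigenvector of $(M\oplus\psi)(\zeta)$. Since $\Theta$ is unitary on $\mathbb T$, the pair $(\theta,M')$ is a model.

The required eigenvectors are $\Theta(\zeta'')(0,1)$ and $\Theta(\zeta')(\xi',0)$. Their norms are at most one. Their inner product has modulus
$$\tfrac12|\langle\xi,\xi'\rangle|\,\big|1-\beta_\zeta(\zeta'')\overline{\beta_\zeta(\zeta')}\big|=\frac{\sigma\,\chi(\zeta,\zeta'')}{2\,\chi(\zeta',\zeta'')},$$
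by the Möbius invariance of $\chi$. ∎

We call this operation *moving an end of the link along $\psi$*.

**Proposition 4.5.** *There is an absolute constant $C_0\geq1$ such that $s\in K[C_0/\mathcal N(s)]$ whenever $\mathcal N(s)\ge C_0$.*

*Proof.* Since $\hat K\subset K[0]$, we may assume $s\in\Omega$. Write $o=\pi(s)$, $\ell=\ell(s)$ and $\Lambda=\Lambda(s)$. Fix a large absolute constant $\Lambda_0$ and a small one $\ell_0\le\frac14$.

*Step 1: one factor is bounded.* The matrix $J(\zeta)=\begin{pmatrix}0&-\zeta\\1/\zeta&0\end{pmatrix}$ is skew-Hermitian and unitary on $\mathbb T$. So $\operatorname{Re}o+J\operatorname{Im}o$ is a model with $\theta(\zeta)=\zeta$. At $\zeta=e^{-\ell}$, its eigenvectors $(\zeta,\mp\mathrm i)$ have normalized inner product of modulus $\tanh\ell$. Lemma 4.2 gives $s\in K[\ell]$. For large $C_0$, this settles the case $\Lambda\le\Lambda_0$.

If $\Lambda>\Lambda_0$ and $\ell\ge\ell_0$, then $s\in K[g(s)]$, and Lemma 4.3 suffices. It remains to prove
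$$s\in K[C\ell e^{-\Lambda}]\qquad\text{when }\Lambda>\Lambda_0\text{ and }\ell<\ell_0.\tag{6}$$

*Step 2: cutting off a cap.* Follow the boundary from $o$ in both directions, up to the first points $o',o''$ at distance $1$ from $o$. A convex arc in a unit ball has length at most $2\pi\sinh1<8$. So these points exist, and the arc $o'oo''$ is shorter than $8$.

Let $o_*$ be the midpoint of the chord $[o',o'']$, let $h$ be half its length, and let $r$ be the distance from $o$ to $o_*$. Then $\cosh r\cosh h=\cosh1$.

If $r>0$, let $D$ be the symmetric disc that contains $o$ and is bounded by the perpendicular to $[o_*,o]$ at $o_*$. If $r=0$, let $D$ be the exterior of the unit disc in the frame of the ray through $s$. In both cases $s\in D$: for $r>0$, this holds because the ray makes an angle of at least $\pi/2$ with $[o,o_*]$.

By convexity, passing from $\hat K$ to $\hat K\setminus D$ replaces the arc by the chord and leaves the rest of the boundary unchanged. From now on, let $\phi,\theta,g$ be given by Lemma 4.3 for $\Omega\cup D$. The boundary of this domain lies in $K$, so $(\theta,\phi)$ is a model for $K$. The new value of $\Lambda$ is at least $\Lambda-8$ on the rays that leave the chord perpendicularly into $D$. Hence $g\le Ce^{-\Lambda}$ on those rays.

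To name points, we use the coordinate in which $D$ is the left half-plane and $o_*=\mathrm i$. The ray from $o_*$ consists of the points $s_d=-\tanh d+\mathrm i/\cosh d$. It passes through $o=s_r$ and ends at $-1$. Let $f:D\to\mathbb D$ be a branch of $\phi^{-1}$.

*Step 3: the case $r\ge\frac12$.* By symmetry, we can normalize $\phi$ so that $f(-1)=0$ and all its poles $\zeta_j$ are real. The Schwarz lemma gives $|f(o)|,|f(\bar o)|\le e^{-r}\le e^{-1/2}$. So the scalar model $\phi$ links $(f(o),o)$ and $(f(\bar o),\bar o)$ with strength at least $c$.

Move both ends to $\zeta_0=\mathrm iy$, along the constants $o$ and $\bar o$. The new strength is at least $c_1(1-y^2)$, with $c_1$ absolute. Choose $1-y^2=\ell/c_1$, which is at most $\frac12$ for small $\ell_0$. By Lemma 4.2, $s\in K[-\ln|\theta(\zeta_0)|]$. Finally,
$$-\ln|\theta(\zeta_0)|\le\sum_j\chi(\zeta_0,\zeta_j)^2\le(1-y^2)\sum_j(1-\zeta_j^2)\le2(1-y^2)\,g(-1).$$
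This proves (6).

*Step 4: the case $r<\frac12$.* Now $h>0.8$. On the half-annulus $\{\operatorname{Re}s'<0,\ |\ln|s'||<0.8\}$, the function $g$ is harmonic and at most $Ce^{-\Lambda}$. It vanishes on the straight sides. Reflection and the gradient estimate give
$$g(s')\le Ce^{-\Lambda}|\operatorname{Re}s'|\qquad\text{for }s'\in D\text{ with }|\ln|s'||\le\tfrac34.\tag{7}$$
The point $s$ is within distance $\ell+r\le\frac34$ of $\mathrm i$. So $g(s)\le C(\ell+r)e^{-\Lambda}$. This proves (6) unless $\ell$ is smaller than a small absolute multiple of $r$, which we now assume.

The triangle $oo'o''$ lies in $K$. Its half-angle at $o$ has sine $\sinh h/\sinh1>\frac34$, so it contains the ball of radius $r/4$ about $s_{r/2}$. By Lemma 4.2, there is a constant $2\times2$ model with eigenvalues $s_{r/2},\bar s_{r/2}$ whose unit eigenvectors have inner product $\tanh(r/4)$.

For $0<d\le r/2$, put $\zeta_0=f(s_d)$, $\zeta_1=f(s_{r/2})$ and $\zeta_2=f(o)$. Normalize $\phi$ so that $\zeta_0$ and $\zeta_1$ are real. The Schwarz–Pick lemma gives
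$$\chi\big(f(s_d),f(s_{d'})\big)^2\ge\frac{4\tanh d\tanh d'}{(d+d')^2}.$$
Hence $\chi(\zeta_1,\zeta_2)^2\ge c$ and $\chi(\zeta_0,\zeta_2)^2\ge cd/r$.

We use the inner function $\theta\theta^\#$. It does not vanish at $\zeta_0$ or $\zeta_1$. A zero at $\zeta_2$ or $\bar\zeta_2$ would force $g(s_{r/2})\ge\frac12\chi(\zeta_1,\zeta_2)^2$, which is false for large $\Lambda_0$.

The constant model links $(\zeta_1,s_{r/2})$ and $(\zeta_1,\bar s_{r/2})$. Move the first end along $\phi$ to $(\zeta_2,o)$, and then along the constant $o$ to $(\zeta_0,o)$. Move the second end along $\phi^\#$ to $(\bar\zeta_2,\bar o)$, and then along $\bar o$ to $(\zeta_0,\bar o)$. The resulting strength is at least
$$\tfrac1{16}\tanh(r/4)\,\chi(\zeta_1,\zeta_2)^2\chi(\zeta_0,\zeta_2)^2\ge c_2d,$$
with $c_2$ absolute. Take $d=\ell/c_2$, which is at most $r/2$ by our assumption. Lemma 4.2 gives $s\in K[2g(s_d)]$, and (7) completes the proof of (6). ∎

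### 4.3. The main result

Suppose that $\hat K_1,\dots,\hat K_k$ are nonsingular. The slopes that the other operators impose on $A_i$ form the set
$$S_i=\{\text{slope of }w_i:\ 0\ne w\in V\otimes\mathbb R^d,\ d\geq1,\ w_j\in\hat K_j\text{ for all }j\ne i\}.$$
The Gram matrix description in Lemma 2.3 shows that $S_i$ is a compact convex subset of $\Omega_i$. It is nonempty, because $k-1$ equations $u_j=s_jx_j$ with $s_j\in K_j$ have a nonzero solution in $V\otimes\mathbb C$. Put
$$N_i=\max_{s\in S_i}\mathcal N_i(s).$$

**Theorem 4.6.** *A class is tractable if and only if $\hat K_1,\dots,\hat K_k$ are nonsingular. In that case the following hold, with absolute constants $c,C$.*

*(a) Every deterministic method satisfies $1+n_i\ge cN_i$ for every $i$, even if it is only required to solve affine instances.*

*(b) There is a single scheme $B$ satisfying (4) that calls $A_i$ at most $C^{k+m_i}N_i$ times, for every $i$. Its iteration has cost $n_i\le C^{k+m_i}N_i$ for every $i$, and its flow (5) is predefined-time stable.*

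*Both statements remain true if $N_i$ is replaced by the value of $\mathcal N_i$ at the point of $S_i$ nearest to $\hat K_i$.*

*Proof.* Necessity follows from Proposition 4.1 with all $t_i=0$. Sufficiency follows from Lemma 2.3 and Theorem 3.4.

(a) We may assume $N_i\ge C_0$. Put $t_i=C_0/N_i$, and $t_j=0$ for $j\ne i$. By Proposition 4.5, $K_i[t_i]$ meets $S_i$. So the sets $K_j[t_j]$ are not nonsingular, and Proposition 4.1 gives $6n_it_i\ge1$.

(b) We first treat each oracle alone. Fix $i$, and let $s_i$ be the point of $S_i$ nearest to $\hat K_i$. If $S_i$ is a single real point, take that point. In the frame of the ray through $s_i$, convexity gives $S_i\subset\{|s|\ge e^{\ell(s_i)}\}$.

Put $\ell'=\min\{\ell(s_i)/2,1\}$ and $Q'=e^{\ell'}\|x\|^2-e^{-\ell'}\|u\|^2$. The sets $\Sigma_i=\{Q'\ge0\}$ and $\Sigma_j=\hat K_j$ for $j\ne i$ are nonsingular, so Lemma 2.3 gives a certificate. By the S-lemma, $Q_i\ge\lambda Q'$ for some $\lambda\ge0$. Here $\lambda>0$, since $Q_i$ is indefinite.

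Replacing $Q_i$ by $\lambda Q'$ preserves (3) and makes the $i$-th value $e^{\Lambda(s_i)}\coth\ell'\le2\mathcal N_i(s_i)$. Theorem 3.4 then gives a method with $i$-th cost $n_i:=C^{k+m_i}\mathcal N_i(s_i)\geq1$.

We now combine these $k$ methods. Put
$$t_i=\frac1{7kn_i},\qquad\Sigma_i=\operatorname{conv}\{s:\mathcal N_i(s)\ge C_0/t_i\}.$$
The sets $\Sigma_i$ are compact and contain $\hat K_i$. By Proposition 4.5 they lie in $\operatorname{conv}K_i[t_i]$, so by Proposition 4.1 they are nonsingular.

Lemma 2.3 now gives one certificate in which $\{Q_i\le0\}$ misses $\Sigma_i$ for every $i$. Its values are therefore less than $7C_0kn_i$. Theorem 3.4 proves (b), with a larger $C$.

The last assertion follows because the upper bound used only $\mathcal N_i(s_i)$, and $\mathcal N_i(s_i)\le N_i$. ∎

## 5. Applications

In this section, $\asymp$ denotes equality up to absolute constants.

### 5.1. Sums of generalized monotone operators

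Consider (1) with $k\ge2$. Let $A_i-\eta_i\mathrm{Id}$ be maximal monotone and $L_i$-Lipschitz, where the $\eta_i$ may have either sign and $\mu=\sum\eta_i>0$. One operator may be set-valued, which we indicate by $L_i=\infty$. This includes mixed variational inequalities.

If $A_i$ is accessed through $J_{\gamma_iA_i}$, put $\lambda_i=\min\{L_i,\ \eta_i+1/\gamma_i\}$. If it is evaluated forward, put $\lambda_i=L_i<\infty$.

**Proposition 5.1.** *Assume $\lambda_i\ge\mu$ for all $i$, and put $Y_i=\min\{L_i,\sum_{j\ne i}L_j\}$. Then the class is tractable, and*
$$N_i\asymp\frac1\mu\Big(\lambda_i+\frac{Y_i^2}{\lambda_i}\Big).$$

*Proof.* After shifting the slopes by $\eta_i$,
$$\hat K_i=\{\operatorname{Re}s\ge0,\ |s|\le L_i\},\qquad S_i=\Big\{\operatorname{Re}s\le-\mu,\ |s+\mu|\le\sum_{j\ne i}L_j\Big\}.$$
Nonsingularity follows because $\mu>0$ and at most one $L_j$ is infinite.

The foot of $s\in S_i$ is $\mathrm iy$ with $y=\min\{|s|,L_i\}\le2Y_i$, and the foot of $a_i$ is $\mathrm i\lambda_i$. Hence $e^{\Lambda(s)}=\max\{y/\lambda_i,\lambda_i/y\}$.

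If $|s|\le L_i$, then $\coth\ell(s)=|s|/|\operatorname{Re}s|\le y/\mu$. Otherwise $\coth\ell(s)\le|s+\mathrm iL_i|/|s-\mathrm iL_i|\le3y/\mu$. This gives the upper bound. The point with $\operatorname{Re}s=-\mu$ and $|s|=Y_i$ gives the lower bound. ∎

For forward evaluations, this is the familiar sliding order $L_i/\mu$. For resolvents, it gives the price of each stepsize. In particular, no resolvent stepsize in this range improves on the order of forward evaluation unless $L_i$ is much larger than the sum of the other constants.

### 5.2. A nonmonotone sum

Let $G$ be $L$-Lipschitz and $\rho$-cohypomonotone, that is,
$$\langle Gx-Gy,x-y\rangle\ge-\rho\|Gx-Gy\|^2 .$$
Let $F$ be $\beta$-cocoercive, with $\|Fx-Fy\|\ge\sigma\|x-y\|$. Both operators are evaluated forward. The sum need not be monotone when $\rho L^2>\sigma$, as is seen from $F=\sigma\mathrm{Id}$ and a planar rotation–dilation $G$.

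**Proposition 5.2.** *If $0\le\rho<\min\{\beta,1/L\}$ and $0<\sigma\le\frac12\min\{L,1/\beta\}$, then the class of problems $0=F(z)+G(z)$ is tractable, and*
$$N_G\asymp\frac{L}{\sigma^2(1-\rho L)(\beta-\rho)},\qquad N_F\asymp\frac1{\sigma^2\beta(\beta-\rho)}.$$

*Proof.* In the coordinate $t=1/s$, both oracle points are $0$, and
$$\hat K_G=\{\operatorname{Re}t\ge-\rho,\ |t|\ge1/L\},\qquad\hat K_F=\{\operatorname{Re}t\ge\beta,\ |t|\le1/\sigma\}.$$
The sets $\hat K_G$ and $-\hat K_F$ are disjoint, so the class is tractable. Also $S_G=-\hat K_F$ and $S_F=-\hat K_G$.

Put $H=(\sigma^{-2}-\beta^2)^{1/2}$ and $H'=(H^2+(\beta-\rho)^2)^{1/2}$. Both have the order $1/\sigma$. The nearest points of $\hat K_G$ and $S_G$ are $-\rho+\mathrm iH'$ and $-\beta+\mathrm iH$. So $\coth\ell=H'/(\beta-\rho)$ for both operators.

The foot of $0$ on $\hat K_F$ is $\beta+\mathrm i\beta$, which gives $e^{\Lambda_F}=H/\beta$. Its foot on $\hat K_G$ is $\mathrm i/L$. From there the boundary follows the circle and then the vertical line, so
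$$e^{\Lambda_G}=\sqrt{\frac{1+\rho L}{1-\rho L}}\cdot\frac{LH'}{\sqrt{1-\rho^2L^2}}=\frac{LH'}{1-\rho L}.$$
The last assertion of Theorem 4.6 finishes the proof. ∎

Here $e^\Lambda$ and $\coth\ell$ both grow like $1/\sigma$. A lower bound based on either factor alone would give only the square root of the true order in $\sigma$.

## 6. Conclusion

For inclusions defined by finitely many quadratic inequalities and a scalar interconnection, the function $e^\Lambda\coth\ell$ gives the deterministic cost of each oracle, up to a factor $C^{k+m_i}$. One predefined-time stable network attains all these costs together.

We do not know whether the dependence on $k$ can be made polynomial, or whether the lower bounds hold for randomized methods. It would also be useful to know whether the absence of trade-offs persists when some operators are gradients.
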